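# Local limit versus thin support: the marginal distribution of auto-regressions with integer-valued random inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Count auto-regressions built on random sums often have an explicit marginal law. For those built on random multiplication (RMINAR), the known description is the tail estimate $\mathbb P(Y_t>y)\sim c_0y^{-\kappa}$. This paper studies the probabilities $\mathbb P(Y_t=n)$ themselves and finds two phases. When the innovations are sufficiently dispersed, a local limit theorem holds in total variation: $\mathbb P(Y_t=n)$ is a power of $n$ times an arithmetic factor. When the innovations are sparse, the exceedances of $y$ concentrate on $y^{\delta+o(1)}$ integers, where $\delta<1$ is the ratio of an entropy to a Lyapunov exponent. Both results cover every order $p\ge2$, and the order one with Poisson or negative binomial coefficients. For the first-order Poisson model with coefficient mean $\phi$ and innovation mean $\mu$, the transition is located throughout the parameter space. The tail is thin if $\mu\le c(\phi+|\log\phi|)$, and the local limit theorem holds if $\mu\ge C_\eta(\phi^{1+\eta}+|\log\phi|)$, for any $\eta>0$.

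## 1 Introduction

The choice of a model for a count time series often starts from its marginal distribution. Random sums suit this practice well: binomial thinning with Poisson innovations, for instance, gives Poisson observations (McKenzie, 1985; Al-Osh and Alzaid, 1987).

Aknouche, Gouveia and Scotto (2023) replaced the random sum by a product with an integer-valued random coefficient. Their RMINAR model is strictly stationary for all parameter values and can be estimated everywhere. They point out the price of this simplicity, which is that the resulting distributions are no longer familiar ones. Their description of the marginal law consists of its moments and of the power tail supplied by Kesten (1973) and Goldie (1991).

A power tail suggests that $\mathbb P(Y_t=n)$ behaves like $c_0\kappa n^{-\kappa-1}$, as it does for the heavy-tailed count distributions used in practice (e.g. Gorgi, 2020). This paper shows that the suggestion is false, and that the true behavior undergoes a phase transition. In the *regular* phase, the power law holds after multiplication by a factor that depends on the residues of $n$, like the singular series of the circle method. In the *thin* phase, almost all the mass of the tail lies on a polynomially sparse set. Neither phase can be recognized from the tail index. For the first-order Poisson model, the transition is located up to constants for bounded $\phi$, and at $\mu=\phi^{1+o(1)}$ for large $\phi$.

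The tail theory of affine recursions (Buraczewski *et al.*, 2016; Korshunov, 2016; Kevei, 2017) does not resolve individual integers. The closest local results concern a constant multiplier. Protasov (2000), Coons *et al.* (2020) and Konyagin *et al.* (2025) relate digit-counting sequences to refinement equations and self-similar measures. Eberhard and Varjú (2021) use entropy to measure the effective support of $X_{t+1}=aX_t+b_t$, and the proof of Theorem 1 follows that idea. For variable multipliers, stationary measures on $p$-adic spaces appear in Brofferio (2006), and Kalmynin (2026) uses them to show that certain integer orbits have density zero. No local limit theorem for an integer-valued random coefficient recursion seems to be available.

The proof of the local limit theorem borrows several ideas. The digit-by-digit Fourier bound goes back to Chung *et al.* (1987). Fourier decay from Diophantine properties of incommensurable ratios is due to Li and Sahlsten (2022) and Varjú and Yu (2022). The second-moment scheme resembles the weak disorder argument for directed polymers (Bolthausen, 1989), and the averaging in Lemma 6 resembles Kaufman (1968).

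Section 2 reduces the model to a scalar recursion. Section 3 states the three theorems and Section 4 concludes. The proofs are collected in Appendices A–C.

## 2 The RMINAR model and its scalar representation

### 2.1 Model and assumptions

Let $\{\Phi_{it}\}$ $(i=1,\dots,p)$ and $\{\varepsilon_t\}$ be mutually independent iid sequences in $\mathbb N_0$. The RMINAR($p$) equation is
$$Y_t=\sum_{i=1}^p\Phi_{it}Y_{t-i}+\varepsilon_t,\qquad t\in\mathbb Z.\tag{1}$$
The following conditions are in force throughout.

**A0.** $0<\mathbb P(\Phi_{it}=0)<1$ for each $i$.

**A1.** All moments of the inputs are finite, and $\mu:=\mathbb E\varepsilon_t>0$.

**A2.** Either $p\ge2$, or every prime divides some positive value of $\Phi_{1t}$.

Poisson and negative binomial coefficients satisfy these conditions. By **A0**, equation (1) has a unique causal stationary solution (Aknouche *et al.*, 2023, Theorem 1). Write $Y=Y_0$, $f(n)=\mathbb P(Y=n)$ and $e(x)=\exp(2\pi ix)$.

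The innovation is said to have *dispersion* $\lambda>0$ if
$$|\mathbb E\,e(\theta\varepsilon_t)|\le\exp(-2\lambda\theta^2)\qquad\text{for }|\theta|\le1/2.\tag{2}$$
Any smaller positive number is then also a dispersion.

**Example 2.1** The inequality $\sin^2\pi\theta\ge4\theta^2$ gives the following values.

i) *Poisson or binomial innovation* with variance $\sigma^2$: $\lambda=4\sigma^2$.

ii) *Negative binomial innovation* with shape $r$ and variance $\sigma^2$: $\lambda=r\log(1+4\sigma^2/r)$.

### 2.2 Regeneration and change of measure

Let $G_t$ be the companion matrix of (1), and let $v_l$ be the first row of $G_0G_{-1}\cdots G_{1-l}$. The first entry $Z_l$ of $v_l$ satisfies
$$Z_0=1,\qquad Z_l=\sum_{i=1}^{\min(p,l)}\Phi_{i,i-l}Z_{l-i},\tag{3}$$
and $Y=\sum_{l<n}Z_l\varepsilon_{-l}+v_n(Y_{-n},\dots,Y_{1-n-p})'$.

Divide the times $0,-1,-2,\dots$ into blocks of length $p$. Call a block *simple* if all its coefficients with lag $i\ge2$ vanish. At the end of a simple block, $v_l=(Z_l,0,\dots,0)$. Let $\tau$ be the first such $l$ with $Z_l\ne1$. It is finite, since a block of zero coefficients gives $v_l=0$. Then
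$$Y=AY_{-\tau}+B,\qquad A:=Z_\tau\in\{0,2,3,\dots\},\qquad B:=\sum_{l<\tau}Z_l\varepsilon_{-l}.$$
The inputs at times $0,\dots,1-\tau$ form a *cycle*. The variable $Y_{-\tau}$ is independent of this cycle and has the law of $Y$. Put
$$R_l=1+\sum_i\Phi_{i,-l},\qquad W_x=\prod_{l<\tau}(1+xR_l)^p,\qquad Z_*=\sum_{l\le\tau}Z_l .$$

**Proposition 1.** *i) Every prime divides some positive value of $A$. ii) There is a unique $\kappa>0$ with $\mathbb EA^\kappa=1$. iii) For some $\gamma>0$, $\mathbb E(Z_*^{\kappa+\gamma}W_\gamma)<\infty$.*

*Proof.* See Appendix A.

Iteration produces iid cycles, with pairs $(A_j,B_j)$. Let $M_n=A_1\cdots A_n$ and $S_n=\sum_{j\le n}M_{j-1}B_j$. If $N$ is the number of cycles before the first zero multiplier, then $Y=S_N+M_NB_{N+1}$.

Under $\tilde{\mathbb P}$, let the cycles be iid with their law reweighted by $A^\kappa$. This changes only the coefficients. For a non-negative function $F$,
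$$\mathbb E\,F(\text{cycles }1,\dots,N;\,B_{N+1})=\mathbb P(A=0)\sum_{n\ge0}\tilde{\mathbb E}\big[M_n^{-\kappa}F(\text{cycles }1,\dots,n;\,B^\circ)\big],\tag{4}$$
where $B^\circ$ is independent and distributed as $B$ given $A=0$. Under $\tilde{\mathbb P}$ one has $A\ge2$, so a unit interval contains at most two of the points $\log M_n$.

By Proposition 1 i), any integer $m\ge1$ eventually divides $M_n$ under $\tilde{\mathbb P}$. Hence $S_n$ modulo $m$ is eventually constant. Define
$$\mathfrak S_m(r):=m\lim_{n\to\infty}\tilde{\mathbb P}(S_n\equiv r \bmod m).$$
This function has period $m$ and mean one. For $p=1$, the index $\kappa$ solves $\mathbb E\Phi_{1t}^\kappa=1$, and $\mathfrak S_m/m$ is the stationary law of (1) modulo $m$ after the coefficient is reweighted by $\Phi_{1t}^\kappa$.

**Proposition 2.** *There is $c_0>0$ such that, for all $m$ and $r$,*
$$y^\kappa\,\mathbb P(Y>y,\ Y\equiv r\bmod m)\to c_0\mathfrak S_m(r)/m\qquad(y\to\infty).\tag{5}$$
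*Moreover,*
$$\lim_{L\to\infty}\limsup_{y\to\infty}\ y^\kappa\,\mathbb P\big(Y>y,\ |\log(M_N/y)|>L\big)=0.\tag{6}$$

*Proof.* See Appendix A.

## 3 The marginal distribution

### 3.1 The thin phase

For $0<u<1$, let $\mathcal N_u(y)$ be the least cardinality of a set $E$ with $\mathbb P(Y\in E\mid Y>y)\ge u$. This is the size of the smallest prediction set for an exceedance. A power-law mass function would make it of order $y$.

With $H$ denoting Shannon entropy under $\tilde{\mathbb P}$, set
$$\chi=\tilde{\mathbb E}\log A,\qquad h=\inf_n\frac{H(M_n,S_n)}n=\lim_n\frac{H(M_n,S_n)}n,\qquad\delta=h/\chi .$$

**Theorem 1.** *One has $0\le\delta\le1$ and, for every $u\in(0,1)$,*
$$\mathcal N_u(y)=y^{\delta+o(1)}\qquad(y\to\infty).$$
*For fixed coefficient laws, $\delta\to0$ as $\mu\to0$, uniformly over the innovation laws.*

*Proof.* See Appendix A.

The model is called *thin* if $\delta<1$.

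### 3.2 The regular phase

The model is called *regular* if, as $m$ runs through the factorials,
$$\lim_{m\to\infty}\ \limsup_{y\to\infty}\ \frac1{\mathbb P(Y>y)}\sum_{n>y}\Big|f(n)-c_0\kappa\,\mathfrak S_m(n)\,n^{-\kappa-1}\Big|=0.\tag{7}$$

**Theorem 2.** *For any coefficient laws satisfying **A0**–**A2** there is $\lambda_0<\infty$ such that model (1) is regular whenever its innovation has dispersion $\lambda_0$.*

*Proof.* See Appendix B.

Thus each of these coefficient laws, combined with Poisson innovations, displays both phases as $\mu$ varies. The tail index $\kappa$ stays the same throughout.

**Remark 1.** i) By (7), the functions $\mathfrak S_m$ form a Cauchy sequence in $L^1$ of the profinite integers. Denote the limit by $\mathfrak S$. In a regular model $\mathcal N_u(y)$ is of order $y$, so the two phases are mutually exclusive.

ii) The arithmetic factor cannot be dropped. Given the coefficients, $\lim_n(-1)^{S_n}$ has mean $(\mathbb E(-1)^{\varepsilon_t})^J$, where $J<\infty$ counts the odd weights $Z_l$. For Poisson and negative binomial innovations this mean is positive. Hence $\mathfrak S_2(0)>1$, and (5) shows that $f$ is not regularly varying for any parameter values.

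iii) Compare the law of $Y$ given $Y>y$ with the law proportional to $n^{-\kappa-1}$ on $n>y$. In the regular phase their total variation distance tends to $\frac12\|\mathfrak S-1\|_{L^1}<1$. In the thin phase it tends to one, so a single large observation distinguishes the two laws with vanishing error.

### 3.3 The Poisson RMINAR(1) model

**Theorem 3.** *Let $p=1$, $\Phi_{1t}\sim\mathcal P(\phi)$ and $\varepsilon_t\sim\mathcal P(\mu)$. There are an absolute constant $c>0$ and, for each $\eta\in(0,1]$, a constant $C_\eta$ such that the following hold for all $\phi>0$.*

*i) If $\mu\ge C_\eta(\phi^{1+\eta}+|\log\phi|)$, the model is regular.*

*ii) If $\mu\le c(\phi+|\log\phi|)$, the model is thin.*

*Proof.* See Appendix C.

**Remark 2.** i) For large $\phi$, the proof gives thinness when $\mu\le\phi/300$. Near the threshold, the innovation has standard deviation $\phi^{1/2+o(1)}$, so one step reaches only a small fraction of the residues modulo the multiplier. Regularity therefore has to come from averaging over the coefficients.

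ii) Weak dependence does not restore regularity. For any fixed $\mu$, the model is thin both for small and for large $\phi$. For small $\phi$, extreme values are produced almost entirely by repeated multiplication by $3$.

## 4 Conclusion

This paper described the tail of the RMINAR marginal law at the level of individual integers. An exact exponent was obtained for the size of its effective support. A local form of the Kesten–Goldie theorem was proved for dispersed innovations, and the transition between the two behaviors was located for the first-order Poisson model.

Some questions are not settled here. It is not shown that every model belongs to one of the two phases, or that the phase is monotone in $\mu$. A factor $\phi^\eta$ separates the two bounds of Theorem 3 for large $\phi$. First-order models with bounded coefficients fall outside **A2**.

## Appendix A. Proofs of Propositions 1–2 and Theorem 1

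**Proof of Proposition 1.** Let $\sigma$ be the end of the first simple block and $A'=Z_\sigma$. The recursion restarts after each simple block. Hence the values of $Z$ at the ends of simple blocks are products of independent copies of $A'$, and $A$ has the law of $A'$ given $A'\ne1$.

i) For $p=1$ this is **A2**. Let $p\ge2$, let $q$ be prime, and let $a,b$ be positive values of $\Phi_{1t},\Phi_{2t}$. Set the coefficients of higher lag to zero.

If $q\mid b$, the choice $\Phi_{1,0}=0$, $\Phi_{2,0}=b$ gives $Z_2=b$. Otherwise take $\Phi_{1t}=a$ and $\Phi_{2t}=b$. The sequence $Z_l=aZ_{l-1}+bZ_{l-2}$, with $Z_{-1}=0$, is purely periodic modulo $q$. In either case some $Z_l$ is a positive multiple of $q$.

Now put $\Phi_{2t}=0$ for $t\le1-l$ and $\Phi_{1t}=a$ for $t\le-l$, until the end of a simple block. At that time $Z$ is still a positive multiple of $q$. Only finitely many coefficients were prescribed, so $q$ divides a positive value of $A'$.

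ii) Let $F(s)=\mathbb E(A'^s;A'>0)$ for $s\ge0$. The main step is that $F(s)<\infty$ implies, for some $\gamma>0$,
$$\mathbb E\Big[\max_{l\le\sigma}Z_l^{s+\gamma}\prod_{l<\sigma}(1+\gamma R_l)^p\Big]<\infty.\tag{8}$$
For $p=1$ this follows from **A1**. For $p\ge2$, let $\Pi_n$ be the sum of the entries of $G_0\cdots G_{1-np}$, and define, with $0^0=1$,
$$u_n(s,x)=\mathbb E\Big[\Pi_n^s\prod_{l<np}(1+xR_l)^p;\ \sigma>np\Big].$$
This sequence is submultiplicative in $n$.

Precede $n$ non-simple blocks by a block of positive coefficients, and follow them by a simple block with all $\Phi_{1t}>0$. The first block makes every entry of $v_p$ positive. The last block does not decrease the sum of the entries. On this event $\sigma=(n+2)p$, and $A'$ is at least the sum of the entries of the middle product. Therefore $\sum_{n\ge1}u_n(s,0)\le CF(s)$ for $s>0$. For $s=0$ the series is geometric.

It follows that $u_n(s,0)<1$ for some $n$. By dominated convergence and submultiplicativity, $u_n(s+\gamma,\gamma)$ and $u_n(0,\gamma)$ decay geometrically for small $\gamma$. Since $Z_l\le\Pi_n\prod_{np\le j<(n+1)p}R_j$ for $np\le l\le(n+1)p$, summing over the blocks gives (8).

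Thus $\{F<\infty\}$ is open in $[0,\infty)$, and $F$ is continuous with values in $(0,\infty]$. It is strictly increasing where finite, with $F(0)<1$ and $F(\infty)=\infty$. Hence $F(\kappa)=1$ for a unique $\kappa$, and this is equivalent to $\mathbb EA^\kappa=1$.

iii) A cycle is a string of independent copies of the stretch $[0,\sigma]$, all but the last having $A'=1$. For small $\gamma$,
$$\mathbb E\Big[\prod_{l<\sigma}(1+\gamma R_l)^p;\ A'=1\Big]<1 .$$
Summing (8) over the copies gives $\mathbb E(\max_{l\le\tau}Z_l^{\kappa+\gamma}W_\gamma)<\infty$. Finally, $Z_*\le(\tau+1)\max_lZ_l$, and $W_\gamma/W_{\gamma/2}$ grows at least exponentially in $\tau$. The claim follows after halving $\gamma$. ∎

**Proof of Proposition 2.** Put $s=\kappa+\gamma$. Conditioning on the coefficients gives $\mathbb EB^s\le C\,\mathbb EZ_*^s<\infty$.

Theorem 4.1 of Goldie (1991) gives $\mathbb P(Y>y)\sim c_0y^{-\kappa}$ with $c_0>0$ for non-negative $(A,B)$ under these conditions: $\mathbb EA^\kappa=1$; $\mathbb E(A^\kappa\log^+A+B^\kappa)<\infty$; $\log A$ is non-arithmetic given $A>0$; and no constant $x$ satisfies $Ax+B=x$ a.s. The first three follow from Proposition 1. The last holds because $A$ takes both the value $0$ and values above $1$, while $B$ is not a.s. zero.

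Write $Y=S_n+M_nY'$, with $Y'$ an independent copy of $Y$. Fatou's lemma gives
$$\liminf_y y^\kappa\mathbb P(Y>y,\,Y\equiv r\bmod m)\ge c_0\tilde{\mathbb P}(m\mid M_n,\ S_n\equiv r\bmod m).$$
Let $n\to\infty$. The resulting lower bounds sum to $c_0$ over $r$, so each is a limit. This proves (5).

Next,
$$Y/M_N\le B_{N+1}+\sum_{i<N}2^{-i}B_{N-i}/A_{N-i},\qquad \tilde{\mathbb E}(B/A)^s\le\mathbb EB^s .$$
By exchangeability of the cycles, for each $i$,
$$\sum_{n>i}\tilde{\mathbb E}\big[(B_{n-i}/A_{n-i})^s;\ j\le\log M_n<j+1\big]\le2\,\mathbb EB^s .$$
Hence (4) yields
$$\mathbb E\big[1+(Y/M_N)^s;\ j\le\log M_N<j+1\big]\le Ce^{-\kappa j}.$$
Sum this over $j>\log y+L-1$, and use Markov's inequality for $j<\log y-L$. The probability in (6) is at most $Cy^{-\kappa}(e^{-\kappa L}+e^{-\gamma L})$. ∎

**Proof of Theorem 1.** For an $\mathbb N_0$-valued variable $X$, Gibbs' inequality with weights $(1+n)^{-2}$ gives the first bound below. The second follows by recording how often each value up to $b$ occurs:
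$$H(X)\le1+2\tilde{\mathbb E}\log(1+X),\qquad H(M_n)\le b\log(n+1)+nH(A1_{\{A>b\}}).\tag{9}$$
Thus $H(A,B)<\infty$ and $H(M_n)=o(n)$.

For a random walk $(g_n)$ on a countable group with step entropy finite, the Shannon theorem states that $-n^{-1}\log P_n(g_n)$ converges a.s. to $\lim H(g_n)/n$, where $P_n$ is the law of $g_n$ (Derriennic, 1980; Kaimanovich and Vershik, 1983). It applies to $M_n$ and to the affine maps $x\mapsto M_nx+S_n$.

Fix a small $\xi>0$. Call $(n,M,S)$ *typical* if
$$|\log M-n\chi|\le\xi n,\qquad|\log\tilde{\mathbb P}(M_n=M,S_n=S)+nh|\le\xi n,\qquad\tilde{\mathbb P}(M_n=M)\ge e^{-\xi n}.$$
Under $\tilde{\mathbb P}$, the triple $(n,M_n,S_n)$ is a.s. typical for all large $n$. At most $4L+2$ indices satisfy $|\log(M_n/y)|\le L$.

By (4), bounded convergence and (6), the following event has conditional probability given $Y>y$ as close to one as desired, for large $L$ and then large $y$:
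$$|\log(M_N/y)|\le L,\qquad(N,M_N,S_N)\text{ is typical},\qquad B_{N+1}\le y^\xi.$$
On this event $N=(1+O(\xi))\log y/\chi$. There are at most $y^{\delta+O(\xi)}$ possible quadruples $(N,M_N,S_N,B_{N+1})$, which gives the upper bound on $\mathcal N_u(y)$.

By (4), each quadruple has probability at most $y^{-\kappa-\delta+O(\xi)}$. A given value of $Y$ arises from at most $y^{O(\xi)}$ of them, because $Y$, $M_N$ and $B_{N+1}$ determine $S_N$. This gives the lower bound. Also $\mathcal N_u(y)=O(y)$ by (5), so $\delta\le1$.

Finally, by (9) and Jensen's inequality given the coefficients,
$$nh\le H(M_n)+1+2\tilde{\mathbb E}\log\Big(1+\mu\sum_{j\le n}M_{j-1}Z_{*,j}\Big).\tag{10}$$
The last term tends to zero with $\mu$. Let $\mu\to0$ and then $n\to\infty$. ∎

## Appendix B. Proof of Theorem 2

The proof bounds the Fourier transform of $f$ by a series of positive operators. Lemmas 1–4 show that this series concentrates near rational frequencies, and Lemma 5 deduces (7).

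Let $\langle x\rangle$ be the representative of $x$ modulo one in $I=[-\frac12,\frac12)$, and put $g(x)=\exp(-\lambda\langle x\rangle^2)$. For a cycle, define
$$K(\theta)=\prod_{l=0}^{\tau}g(Z_l\theta).$$
The *digit* of $\theta\in I$ is the integer $A\theta-\langle A\theta\rangle$. Let $\omega(d)$ be the supremum of $K$ over the points with digit $d$, taken as zero if there are none. Put
$$\Omega=\sum_{d\ne0}\omega(d),\qquad\Lambda=\tilde{\mathbb E}\,\Omega.$$

Let $\mathcal B$ be the Banach space of functions on $I\times\mathbb R$ with norm
$$\|\psi\|=\sup_t|\psi|_t,\qquad|\psi|_t^2=e^t\int_I|\psi(\theta,t)|^2\,d\theta .$$
Define
$$\mathcal T\psi(\theta,t)=\tilde{\mathbb E}\big[K(\theta)\,\psi(\langle A\theta\rangle,t-\log A)\big].$$
Split $\mathcal T=\mathcal U+\mathcal V$ according as the digit is zero or not. On the set with a given digit, $\theta\mapsto\langle A\theta\rangle$ is injective with slope $A$. Hence the Minkowski and Cauchy–Schwarz inequalities give
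$$|\mathcal U\psi|_t\le\tilde{\mathbb E}|\psi|_{t-\log A},\qquad|\mathcal T\psi|_t^2\le\tilde{\mathbb E}\big[(1+\Omega)|\psi|^2_{t-\log A}\big],\qquad\|\mathcal V\|^2\le\Lambda.\tag{11}$$

Let $f_j(n)=\mathbb P(Y=n,\ j\le\log M_N<j+1)$ and $\psi_*=1_{\{-1<t\le0\}}$. Given the coefficients, (2) bounds $|\mathbb Ee(\theta Y)|$ by $\prod_{i\le N}K_i(M_{i-1}\theta)$, since each factor $g$ occurs at most twice in this product. By (4),
$$|\hat f_j(\theta)|\le e^{-\kappa j}\Psi(\theta,j),\qquad\Psi:=\sum_{n\ge0}\mathcal T^n\psi_*.\tag{12}$$
Finally, introduce the concentration function
$$Q(k,w)=\sup_x\tilde{\mathbb P}(x\le\log M_k\le x+2^{1-w}).$$

**Lemma 1.** *One has $\Omega\le W_x-1$, where $x=\sqrt{\pi(p+1)/\lambda}$.*

*Proof.* Write $Z_l\theta=n_l+x_l$ with $x_l=\langle Z_l\theta\rangle$. By (3), the integers
$$b_l:=n_l-\sum_i\Phi_{i,i-l}n_{l-i}=\sum_i\Phi_{i,i-l}x_{l-i}-x_l\qquad(1\le l\le\tau)$$
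satisfy $|b_l|\le R'_l\max_{0\le i\le\min(p,l)}|x_{l-i}|$, where $R'_l=1+\sum_{i\le\min(p,l)}\Phi_{i,i-l}$. Therefore
$$K(\theta)\le\prod_{l=1}^\tau\exp\Big(-\frac{\lambda b_l^2}{(p+1)R_l'^2}\Big).$$
Since $n_0=0$, the vector $(b_l)$ determines the digit $n_\tau$, and the zero vector gives the digit zero. Summing over the non-zero vectors gives $\Omega\le\prod_l(1+xR'_l)-1$. The claim follows from $R'_l\le\sum_{1\le i\le\min(p,l)}R_{l-i}$. ∎

**Lemma 2.** *Let $a_1,\dots,a_r$ be multiplicatively independent integers in $[2,b]$, with $b\ge3$ and $\tilde{\mathbb P}(A=a_i)\ge\rho$. There is $C_r$, depending only on $r$, such that for $k\ge2$ and $D\ge C_r(\log b)^r$,*
$$Q(k,\lceil D\log k\rceil)\le C_r(\rho k)^{-(r-1)/2}.$$

*Proof.* By Matveev (2000), a non-zero form $\sum_ib_i\log a_i$ with integers $|b_i|\le k$ has modulus at least $\exp(-c_r(1+\log k)\prod_i\log a_i)$, where $c_r$ depends only on $r$.

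Represent $A$ as a mixture which, with probability $r\rho$, is uniform on $\{a_1,\dots,a_r\}$. Condition on the set of steps of this type, say $n$ in number, and on all the other multipliers. By Matveev's bound, an interval of length $2^{1-\lceil D\log k\rceil}$ for $\log M_k$ is compatible with at most one vector of counts of the $a_i$. Such a vector has multinomial probability at most $C_r(1+n)^{-(r-1)/2}$. Average over $n\sim\mathrm{Bin}(k,r\rho)$. ∎

The operator $\mathcal U$ is not a strict contraction. The next lemma obtains decay in the length of a run of $\mathcal U$'s, because the digits that follow the run nearly determine $M_k$.

**Lemma 3.** *Let $0<\alpha\le1$ and $\beta=\|\mathcal V\|^{1-\alpha}\Lambda^\alpha$. For all $k,w\ge0$,*
$$\|\mathcal U^k\mathcal V\mathcal T^w\|\le\beta(1+\beta)^wQ(k,w)^{\alpha/2}.$$

*Proof.* Let $\mathcal W$ be a word of length $w$ in $\mathcal U,\mathcal V$, containing $i$ letters $\mathcal V$. Put $n=k+w+1$, $\theta_j=\langle M_j\theta\rangle$ and $d_j=A_j\theta_{j-1}-\theta_j$. Then
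$$\mathcal U^k\mathcal V\mathcal W\psi(\theta,t)=\tilde{\mathbb E}\big[\mathbf K(\theta)\,\psi(\theta_n,t-\log M_n)\big].$$
Here $\mathbf K$ is $\prod_jK_j(\theta_{j-1})$, restricted to the event that the non-zero digits occupy exactly the positions of the letters $\mathcal V$. On that event, $\mathbf K\le\prod_{d_j\ne0}\omega_j(d_j)$.

Fix $\theta\ne0$, the cycles $k+1,\dots,n$ and their digits. These data confine $\theta_k$ to an interval of length at most
$$(A_{k+1}\cdots A_n)^{-1}\le2^{-w}/A_{k+1}.$$
Since $d_{k+1}\ne0$, one has $|\theta_k|\ge1/(2A_{k+1})$. Since $d_1=\dots=d_k=0$, one has $\theta_k=M_k\theta$. Thus $\log M_k$ is confined to an interval of length $2^{1-w}$. By independence of the cycles, summing over the digits gives
$$\tilde{\mathbb E}\,\mathbf K(\theta)\le Q(k,w)\Lambda^{i+1}.$$

For fixed cycles and digits, $\theta\mapsto\theta_n$ is injective with slope $M_n$. Therefore
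$$e^t\int_I\tilde{\mathbb E}\big[\mathbf K(\theta)|\psi(\theta_n,t-\log M_n)|^2\big]\,d\theta\le\Lambda^{i+1}\|\psi\|^2 .$$
By Cauchy–Schwarz, $\|\mathcal U^k\mathcal V\mathcal W\|\le Q(k,w)^{1/2}\Lambda^{i+1}$. The same norm is at most $\|\mathcal V\|^{i+1}$, because $\|\mathcal U\|\le1$. Take the geometric mean of these bounds with weights $\alpha$ and $1-\alpha$, and sum over $\mathcal W$. ∎

Define the major arcs
$$\mathfrak M_m=\{(\theta,t):|\langle m\theta\rangle|\le m^2e^{-t}\}.$$
They increase with $m$ in the order of divisibility. Let $\mathcal B_0$ be the closure in $\mathcal B$ of the functions supported in some $\mathfrak M_m$.

**Lemma 4.** *Suppose that $\tilde{\mathbb E}[A^\gamma(1+\Omega)]<\infty$ for some $\gamma>0$. Suppose also that, for some $\alpha\in(0,1]$, some integer $k_0\ge2$ and some $D\ge1$,*
$$Q(k,\lceil D\log k\rceil)\le k^{-8/\alpha}\quad(k\ge k_0),\qquad\beta\,(k_0+D+3)\le1.\tag{13}$$
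*Then $\Psi\in\mathcal B_0$.*

*Proof.* Put $w_k=0$ for $k<k_0$ and $w_k=\lceil D\log k\rceil$ otherwise. By Lemma 3,
$$\|\mathcal U^k\mathcal V\mathcal T^{w_k}\|\le2\beta k^{-3}\qquad(k\ge k_0).\tag{14}$$
Hence $\mathcal R:=\sum_{k\ge0}\mathcal U^k\mathcal V\mathcal T^{w_k}$ has norm at most $\beta(k_0+1)<1$.

Read a word in $\mathcal U,\mathcal V$ from the left. It splits uniquely into complete segments, each consisting of $\mathcal U^k\mathcal V$ and $w_k$ further letters, followed by an incomplete segment. With $\mathcal G=\sum_k\mathcal U^k$ and $k_n=\min\{k:w_k>n\}$, this gives
$$\Psi=\sum_{i\ge0}\mathcal R^i\Big(\mathcal G\psi_*+\sum_{n\ge0}\mathcal G\psi_n\Big),\qquad\psi_n:=\mathcal U^{k_n}\mathcal V\mathcal T^n\psi_*.\tag{15}$$
All terms are non-negative, so the rearrangement is valid.

The operators $\mathcal U$ and $\mathcal V$ preserve $\mathcal B_0$. Indeed, restricting them to $A\le b$ changes them in norm by at most $\tilde{\mathbb E}(1+\Omega;A>b)^{1/2}$. The restricted operators send functions supported in $\mathfrak M_m$ to functions supported in $\mathfrak M_{m\,b!}$. Thus $\mathcal R$ preserves $\mathcal B_0$, and it remains to treat the bracket in (15).

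Put $\|\psi\|_*=\sum_{j\in\mathbb Z}\sup_{j\le t<j+1}|\psi|_t$. By (11) and the spacing of the points $\log M_k$,
$$\|\mathcal G\psi\|\le2\|\psi\|_* .$$
If $\psi$ vanishes for $t>t_0$, then $\mathcal G\psi$ is supported in $|\theta|\le e^{t_0-t}$, which lies in a major arc. By truncation, $\|\psi\|_*<\infty$ therefore implies $\mathcal G\psi\in\mathcal B_0$.

The function $\psi_n$ vanishes for $t\le-1$. By (11) and the moment hypothesis,
$$|\psi_n|_t^2\le C^{k_n+n+1}e^{-\gamma t}.$$
In particular each $\|\psi_n\|_*$ is finite. For large $n$ one has $w_{k_n-1}=n$ and $k_n>e^{n/D}$, so (14) gives $\|\psi_n\|\le Ck_n^{-3}$. Use this bound for $t\le C'k_n$, with $C'$ large, and the exponential bound beyond. Then $\|\psi_n\|_*\le Ck_n^{-2}$, which is summable in $n$. ∎

**Lemma 5.** *If $\Psi\in\mathcal B_0$, the model is regular.*

*Proof.* The numbers $\epsilon_m:=\|\Psi1_{\mathfrak M_m^c}\|$ tend to zero along the factorials. Fix $\zeta>0$. By (5) and (6), choose $L$ such that $(Ly)^{-\kappa}\le\zeta y^{-\kappa}$ and, for large $y$,
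$$\sum_{n>y}\Big(f(n)-\sum_{|j-\log y|\le L}f_j(n)\Big)\le\zeta y^{-\kappa}.$$

Let $\xi>0$, $0\le l\le\xi y$ and $|j-\log y|\le L$. For $(\theta,j)\in\mathfrak M_m$ one has $|e(ml\theta)-1|\le2\pi\xi m^2e^L$. Plancherel's identity and (12) give
$$\|f_j(\cdot+ml)-f_j\|_{\ell^2}\le e^{-(\kappa+1/2)j}\big(2\epsilon_m+2\pi\xi m^2e^L\|\Psi\|\big).$$
By Cauchy–Schwarz,
$$\sum_{y<n\le Ly}|f(n+ml)-f(n)|\le y^{-\kappa}\big(2\zeta+C_L(\epsilon_m+\xi m^2)\big).\tag{16}$$

Put $J=\lfloor\xi y\rfloor$. By (5), uniformly for $y<n\le Ly$,
$$\frac1J\sum_{l=1}^Jf(n+ml)=\frac{\mathbb P(n<Y\le n+mJ,\ Y\equiv n\bmod m)}J=c_0\kappa\,\mathfrak S_m(n)n^{-\kappa-1}\big(1+O(m\xi)\big)+o(y^{-\kappa-1}).$$
Average (16) over $l$, and let $y\to\infty$ and then $\xi\to0$. The range $n>Ly$ contributes $O(\zeta)$ to (7), because $\mathfrak S_m$ is periodic with mean one. The upper limit in (7) is thus at most $C\zeta+C_L\epsilon_m$. Let $m\to\infty$ and then $\zeta\to0$. ∎

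**Proof of Theorem 2.** By Proposition 1 i), $A$ takes 18 multiplicatively independent values. Lemma 2 gives the first condition in (13) with $\alpha=1$, and with $k_0$ and $D$ depending only on the coefficient laws.

By Proposition 1 iii), $\tilde{\mathbb E}(A^\gamma W_\gamma)<\infty$. Lemma 1 then gives the moment hypothesis of Lemma 4 for large $\lambda$. By dominated convergence it also gives $\beta=\Lambda\to0$ as $\lambda\to\infty$. Lemmas 4 and 5 complete the proof. ∎

## Appendix C. Proof of Theorem 3

Here a cycle consists of a run of unit coefficients followed by $A$. The variables $A$ and $B$ are independent, and $B$ is a sum of $\tau$ innovations, where $\tau$ is geometric with $\mathbb P(\tau>1)=\phi e^{-\phi}$. Moreover,
$$\tilde p_a:=\tilde{\mathbb P}(A=a)=\frac{a^\kappa e^{-\phi}\phi^a}{a!\,(1-\phi e^{-\phi})}\qquad(a\ge2),$$
which is a log-concave sequence. A non-zero digit $d$ forces $|d|\le A$ and $|\theta|\ge|d|/(2A)$. Since $K(\theta)\le g(\theta)g(A\theta)$,
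$$\Omega\le2A\exp\big(-\lambda/(4A^2)\big).\tag{17}$$
In particular, the moment hypothesis of Lemma 4 always holds.

*For large $\phi$*, the equation $\mathbb E\Phi_{1t}^\kappa=1$ gives $(2^\kappa-1)\mathbb P(\Phi_{1t}\ge2)\le e^{-\phi}$. Hence $\kappa=O(e^{-\phi})$. As $a^\kappa\le1+\kappa a$, it follows that
$$\sum_{a\ge0}(1+a^2)\,|\tilde p_a-\mathbb P(\Phi_{1t}=a)|\le e^{-\phi/2},\tag{18}$$
where $\tilde p_0=\tilde p_1=0$.

*For $\phi\le\phi_1$*, with $\phi_1\ge1$ fixed, the same equation gives $3^\kappa\le6e^\phi\phi^{-3}$. Also $a/20\le a-3\log_3a\le a$ for integers $a\ge2$ other than $3$. Hence, with $C$ depending on $\phi_1$,
$$\tilde p_a\le Ca^C\max(\phi^{a/20},\phi^a)/a!\quad(a\ne3),\qquad\tilde p_a\ge e^{-\phi}\phi^a/a!.\tag{19}$$

**Lemma 6.** *For large $\phi$ and $\lambda\ge\phi$, one has $\|\mathcal V\|^2\le C\sqrt{\phi/\lambda}\,\log\phi$.*

*Proof.* Put $\bar g(\theta)=\tilde{\mathbb E}g(A\theta)^2$ and $x=|\theta|\sqrt\lambda$, for $\theta\in I\setminus\{0\}$. Divide the integers into intervals of $\lfloor1/|\theta|\rfloor$ consecutive terms. Within an interval the points $a\theta$ are $|\theta|$-separated modulo one, so the sum of $g(a\theta)^2$ is at most $C(1+1/x)$.

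By unimodality and (18), the maxima of $\tilde p_a$ over these intervals sum to at most $C(\phi^{-1/2}+|\theta|)$. Since $|\theta|\le x\phi^{-1/2}$,
$$g(\theta)^2\bar g(\theta)\le Ce^{-2x^2}\frac{(1+x)^2}{x\sqrt\phi}\le\frac C{|\theta|\sqrt{\lambda\phi}} .$$
By Cauchy–Schwarz,
$$|\mathcal V\psi(\theta,t)|^2\le g(\theta)^2\bar g(\theta)\,\tilde{\mathbb E}\big[|\psi(\langle A\theta\rangle,t-\log A)|^2;\ \text{digit}\ne0\big].$$
Integrating separately over each digit gives
$$\|\mathcal V\|^2\le\frac C{\sqrt{\lambda\phi}}\,\tilde{\mathbb E}\sum_{1\le|d|\le A}\frac A{|d|}\le C\sqrt{\phi/\lambda}\,\log\phi .\qquad∎$$

**Lemma 7.** *Fix $s\ge8$ and an integer $r\ge5s$. For large $\phi$ and $D=C_r(\log2\phi)^r$, one has $Q(k,\lceil D\log k\rceil)\le k^{-s}$ for all $k\ge r$.*

*Proof.* Suppose first that $k>\phi$. Choose $u$ such that the integers $(u+i)r!+1$, for $1\le i\le r$, lie in $[\phi,\phi+\sqrt\phi]$. They are pairwise coprime, and each has probability at least $c\phi^{-1/2}$. Lemma 2 gives the bound $Ck^{-(r-1)/4}\le k^{-s}$.

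Suppose now that $r\le k\le\phi$, and put $w=\lceil D\log k\rceil$. By independence, $Q(k,w)\le Q(r,w)$. Outside an event of probability $re^{-c\phi}$, one has $M_r\le(2\phi)^r$. An interval of length $2^{1-w}$ contains the logarithm of at most one integer in this range. Such an integer has $\phi^{o(1)}$ divisors, and $\max_a\tilde p_a\le C\phi^{-1/2}$. Its probability is therefore at most $\phi^{-r/2+o(1)}$. Hence $Q(k,w)\le\phi^{-r/3}\le k^{-s}$. ∎

**Proof of Theorem 3.** *a) Regularity for large $\phi$.* Take $\lambda=\phi^{1+\eta}$, which is a dispersion by Example 2.1. Lemma 6 gives $\|\mathcal V\|\le\phi^{-\eta/5}$, and (17) gives $\Lambda\le3\phi$. With $\alpha=\eta/20$, it follows that $\beta\le\phi^{-\eta/10}$.

Apply Lemma 7 with $s=8/\alpha$ and $k_0=r$. Since $k_0+D+3$ is bounded by a power of $\log\phi$, condition (13) holds for all $\phi\ge\phi_1(\eta)$. Lemmas 4 and 5 give regularity.

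*b) Regularity for $\phi\le\phi_1(\eta)$.* Put $\ell=1+\log^+(1/\phi)$. Apply Lemma 2 to the first 18 primes. By (19), the first condition in (13) holds with $\alpha=1$ and $k_0+D+3\le e^{C\ell}$. By (17), for any $b$,
$$\Lambda\le2b\,e^{-\lambda/(4b^2)}+2\tilde{\mathbb E}(A;A>b).$$
By (19), a large constant $b$ makes the second term at most $\frac12e^{-C\ell}$, uniformly in $\phi\le\phi_1$. The first term obeys the same bound when $\lambda\ge C'\ell$. As $\ell=O(\phi^{1+\eta}+|\log\phi|)$, part i) follows.

*c) Thinness for large $\phi$.* Let $\mu\le\phi/300$. By (18), $\chi=\log\phi+o(1)$ and the variance of $A$ is $\phi+o(1)$. The variance of $B$ is $\mu+o(1)$.

An integer-valued variable with variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$, as is seen by adding an independent uniform variable and using the Gaussian entropy bound. Hence
$$h\le H(A)+H(B)\le\log\phi+\tfrac12\log\frac{4\pi^2e^2}{300}+o(1).$$
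Since $4\pi^2e^2<292$, this is smaller than $\chi$ for large $\phi$.

*d) Thinness for small $\phi$.* Let $\mu\le|\log\phi|/400$ and $n=\lceil\phi^{-1/20}\rceil$. By (19),
$$\tilde{\mathbb P}(A\ne3)=O(\phi^{1/10}),\qquad H(A)=O(\phi^{1/10}|\log\phi|).$$
Thus $nH(A)\to0$, and the event $E=\{A_1=\dots=A_n=3\}$ has probability tending to one.

Write $q(\theta)=\mathbb Ee(\theta\varepsilon_t)$ and $z=\phi e^{-\phi}/(1-\phi e^{-\phi})\le1$. For $\theta\ge0$,
$$|\mathbb Ee(\theta B)|=\frac{|q(\theta)|}{|1+z(1-q(\theta))|}\ge e^{-4\pi\mu\theta}.$$
Consequently, for $1\le j\le n$, the number $b_j:=\tilde{\mathbb E}(e(S_n/3^j)\mid E)$ satisfies $|b_j|\ge b:=e^{-2\pi\mu}$. The Riesz product
$$x\mapsto3^{-n}\prod_{j=1}^n\Big(1+\frac b2\cos\big(2\pi x/3^j-\arg b_j\big)\Big)$$
is a probability mass function modulo $3^n$. Gibbs' inequality, together with $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, gives
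$$H(S_n\bmod3^n\mid E)\le n\log3-nb^2/4 .$$

For any other values of the multipliers, $S_n$ modulo $M_n$ has conditional entropy at most $\log M_n$. In all cases $S_n/M_n$ has conditional mean at most $\mathbb EB\le2\mu$. Applying (9) to $\lfloor S_n/M_n\rfloor$ yields
$$nh\le n\chi+nH(A)+1+2\log(1+2\mu)-\tilde{\mathbb P}(E)\,nb^2/4 .$$
Since $nb^2\ge\phi^{\pi/100-1/20}$ grows like a power of $1/\phi$, it follows that $h<\chi$ for small $\phi$.

*e) Thinness for $\phi$ in a compact subset of $(0,\infty)$.* By (9) and (19), $H(M_n)=o(n)$ uniformly in $\phi$. Fix $n$ with $H(M_n)+2<n\log2$ on this set. The last term of (10) is at most $2\log(1+C^n\mu)$, which is below one for uniformly small $\mu$. Then $h<\log2\le\chi$. Together with c) and d), this proves part ii). ∎
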